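# How Often Must One Alternate? The Epoch Complexity of Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNest and related methods solve nonconvex–strongly-concave minimax problems in epochs. Each epoch freezes the outer variable and works on the inner one, then does the reverse. We determine how many epochs are needed when the work inside an epoch is free. Suppose the gradient is $1$-Lipschitz, the Hessian is $L$-Lipschitz, the condition number is $\kappa$, and the initial gap $\Delta$ is not too small. Then reaching squared gradient norm $\epsilon$ takes

$$\Theta\Big(\frac{\Delta}{\epsilon}\,\min\big\{(\kappa L^2\epsilon)^{1/4},\ (\kappa L^2\epsilon)^{1/5},\ \sqrt\kappa\big\}\Big)$$

epochs. At high accuracy this is $\Theta(\kappa^{1/4}L^{1/2}\Delta\epsilon^{-3/4})$, a factor $\sqrt\kappa$ below the second-order oracle complexity. The lower bound holds for randomized methods with identical clients and exact derivatives of every order. A federated algorithm that communicates only vectors attains it.

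## 1 Introduction

FedNest (Tarzanagh et al., 2022) alternates two subroutines. In FedInn, the clients update the inner variable $y$ while the outer variable $x$ is frozen. In FedOut, they update $x$ while $y$ is frozen. For minimax problems, Corollary 3.2 of that paper bounds the mean squared gradient after $K$ epochs by $O(\kappa^2/K+\kappa/\sqrt K)$. Even without noise, this asks for $K=O(\kappa^2/\epsilon)$.

Much of this design can be changed. One can solve the inner problem more accurately, take more local steps, enlarge the batches, add momentum, or use Hessians. We ask how far all such changes together can reduce $K$.

Oracle lower bounds do not settle this, because they charge for every query and an epoch may contain any number of queries. The answer turns out to be polynomially smaller than the oracle complexity.

**Contributions:** We determine the optimal number of epochs up to absolute constants.

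- **Lower bound.** A single family of instances gives all three terms of the formula above (Theorem 3.1). The bound allows any number of queries that is subexponential in the dimension.
- **Matching algorithm.** FedBall attains the bound with heterogeneous clients and noisy oracles (Theorem 3.2). It improves the epoch counts implied by earlier methods (Table 1).
- **The role of the Lipschitz Hessian.** Without this assumption of FedNest, the answer is $\Theta(\sqrt\kappa\Delta/\epsilon)$. Unlimited work within epochs then saves at most logarithmic factors over one gradient per epoch.

| Method | Epochs |
|---|---|
| FedNest, noise-free term (Tarzanagh et al., 2022) | $O(\kappa^{2}\epsilon^{-1})$ |
| Accelerated proximal point (Lin et al., 2020b) | $\tilde O(\kappa^{1/2}\epsilon^{-1})$ |
| Envelope cubic Newton (Zhou et al., 2026) | $\tilde O(\kappa^{3/4}\epsilon^{-3/4})$ |
| **FedBall** | $O(\kappa^{1/4}\epsilon^{-3/4})$ |
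| **Every alternating method** | $\Omega(\kappa^{1/4}\epsilon^{-3/4})$ |

*Table 1: Epochs needed to reach squared gradient norm $\epsilon\le1/\kappa$ when $L=\Delta=1$. In rows two and three, each oracle call counts as an epoch.*

## 2 Alternating Minimax Methods & FedBall

We first define the problem and the class of methods, and then describe the algorithm.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $B(c,r)$ is the closed ball with center $c$ and radius $r$.

### 2.1 Preliminaries

There are $m$ clients, and the problem is

$$\min_{x\in\mathbb R^{d_1}}\ \Phi(x):=\max_{y\in\mathbb R^{d_2}}f(x,y),\qquad f=\frac1m\sum_{i=1}^mf_i .$$

**Assumption A.** Let $\kappa\ge2$, $L\in(0,\infty]$ and $\Delta>0$.

- **(A1)** Each $\nabla f_i$ is $1$-Lipschitz. If $L<\infty$, each $\nabla^2f_i$ is $L$-Lipschitz.
- **(A2)** Each $f_i$ is $(1/\kappa)$-strongly concave in $y$.
- **(A3)** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

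Conditions (A1) and (A2) are those of FedNest after dividing $f$ by its smoothness constant $\ell_{f,1}$. FedNest also lists Lipschitz continuity of $f_i$ itself. We omit this because no strongly concave function on $\mathbb R^{d_2}$ has it.

We use the following standard facts (see Lin et al., 2020a, Lemma 4.3). The maximizer $y^*(x)$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $(1+\kappa)$-Lipschitz.

**Definition 2.1.** A *$(K,Q)$-alternating method* is a randomized algorithm that makes at most $Q$ adaptive queries in $K$ epochs and then outputs a point $\hat x$. A query names a client $i$ and a point $(x,y)$. It returns the value and all existing derivatives of $f_i$ at that point. Each epoch has two phases, either of which may be empty:

- an *inner phase*, whose queries all have the same $x$;
- an *outer phase*, whose queries all have the same $y$.

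Computation and communication are unrestricted.

The definition covers FedNest and LFedNest with any numbers of inner rounds and local steps. It also covers ALSET (Chen et al., 2021) and multi-step gradient descent ascent.

Let $K^\star$ be the least $K$ for which there is a finite $Q$ with the following property. In every dimension, some $(K,Q)$-alternating method achieves $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ with probability at least $2/3$ on every instance of Assumption A. Set

$$\vartheta:=\kappa L^2\epsilon,\qquad \Lambda:=\min\{\vartheta^{1/4},\vartheta^{1/5},\sqrt\kappa\}.$$

### 2.2 Key Challenge: What a Frozen Phase Reveals

While the outer variable is frozen at $a$, the clients can estimate $\nabla f(x,y)$ for nearby $x$ and *every* $y$. They can use either $\nabla f(a,y)$ or

$$\nabla f(a,y)+\nabla^2f(a,y)\,(x-a,0).\tag{1}$$

For $\|x-a\|\le r$, the better of the two error bounds is

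$$e(r):=\min\{Lr^2/2,\ r\}.$$

Under strong concavity, a gradient error $e$ costs only about $\kappa e^2$ in objective value. One inner phase can therefore solve a proximal subproblem on a whole ball. Define

$$h_z(x):=\Phi(x)+\|x-z\|^2 ,$$

which is $1$-strongly convex and $(3+\kappa)$-smooth.

**Lemma 2.1 (the routine Ball).** *Let $B(c,\varrho)\subseteq B(a,r)$ and $\eta\ge\kappa e(r)^2$. For any $z$, finitely many queries with the outer variable frozen at $a$ produce $\bar x\in B(c,\varrho)$ and a vector $g$ such that*

$$h_z(u)\ \ge\ h_z(\bar x)+\langle g,u-c\rangle+\varrho\|g\|-\eta\qquad\text{for all }u\in\mathbb R^{d_1}.\tag{2}$$

### 2.3 Proposed Algorithm: FedBall

When $\vartheta<1$, one ball is large enough to contain many proximal steps. When $\vartheta\ge1$, a proximal step spans several balls, and we cross them with momentum.

**Algorithm 1: FedBall**

1. Set $G=\epsilon/128$, $J=\lceil12\Delta/G\rceil$ and $z_0=0$.
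2. For $j=0,\dots,J-1$:
   - If $\vartheta\ge1$, set $z_{j+1}=\mathrm{Prox}(z_j,z_j,G)$.
   - If $\vartheta<1$, let $z_{j+1}$ be the point that Ball returns for $h_{z_j}$ on $B(z_j,\sqrt{8G})$ with $\eta=G$. Use the frozen point $a=z_{M\lfloor j/M\rfloor}$, where $M=\lfloor\vartheta^{-1/4}\rfloor$.
3. Draw $j$ uniformly from $\{0,\dots,J-1\}$ and set $z=\hat x=z_j$.
4. For $i=0,\dots,\lceil\log_4\kappa\rceil$, replace $\hat x$ by $\mathrm{Prox}(z,\hat x,4^{-i}G)$. Output $\hat x$.

**Algorithm 2: $\mathrm{Prox}(z,x_0,G)$**

1. Set $1/\tau=\max\{1,\min\{(\kappa L^2G)^{1/5},\sqrt{2\kappa}\}\}$, $r=\sqrt{\tau^3G}$, $n=\lceil16/\tau\rceil$ and $v_0=x_0$.
2. For $k=0,\dots,n-1$:
   - Freeze $a_k=(1-\tau)x_k+\tau v_k$.
   - Obtain $(\bar x_k,g_k)$ from Ball for $h_z$ on $B(a_k,r)$ with $\eta=\tau G/2$.
   - Set $\lambda_k=\min\{1,r/(\tau^2\|g_k\|)\}$.
   - Set $x_{k+1}=(1-\lambda_k)x_k+\lambda_k\bar x_k$ and $v_{k+1}=v_k-\lambda_k\tau g_k$.
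3. Return $\big(x_n+\tau\sum_{k<n}\lambda_kx_k\big)\big/\big(1+\tau\sum_{k<n}\lambda_k\big)$.

## 3 Complexity Analysis

This section states the results. The proofs are in Appendices A–C.

**Theorem 3.1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge100$, $\Delta\ge C\epsilon(1+1/\Lambda)$ and*

$$K\le c\,\Lambda\Delta/\epsilon .$$

*There is $D=D(\kappa,L,\Delta,\epsilon)$ such that, for all $Q\ge1$ and $d\ge D\log(2Q)$, every $(K,Q)$-alternating method in dimensions $(d_1,d_2)=(d,3d)$ has*

$$\Pr\big[\|\nabla\Phi(\hat x)\|^2\ge2\epsilon\big]\ge9/10$$

*on some $C^\infty$ instance of Assumption A with identical clients.*

In particular $\mathbb E\|\nabla\Phi(\hat x)\|^2>\epsilon$, so the bound also applies to the criterion used for FedNest.

**Theorem 3.2 (Upper bound).** *Suppose Assumption A holds and $\Delta\ge\epsilon$. FedBall achieves $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ with probability at least $2/3$ in*

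$$O\big(\Lambda\Delta/\epsilon+(1+\Lambda)\log\kappa\big)$$

*epochs. It uses only gradients and Hessian-vector products. Its number of communication rounds is polynomial in $\kappa$ and $\Delta/\epsilon$ and does not depend on the dimension. With minibatches, the same holds for unbiased oracles of bounded variance.*

**Corollary 3.1 (Epoch complexity).** *If $\kappa\ge100$ and $\Delta\ge C\epsilon(1+1/\Lambda)\log\kappa$, then*

$$K^\star=\begin{cases}\Theta\big(\kappa^{1/4}L^{1/2}\Delta\,\epsilon^{-3/4}\big),&\vartheta\le1,\\[2pt] \Theta\big(\kappa^{1/5}L^{2/5}\Delta\,\epsilon^{-4/5}\big),&1\le\vartheta\le\kappa^{5/2},\\[2pt] \Theta\big(\kappa^{1/2}\Delta\,\epsilon^{-1}\big),&\vartheta\ge\kappa^{5/2}.\end{cases}$$

For fixed $\kappa\ge100$, $L<\infty$ and $\Delta$, the first case applies to all small $\epsilon$. For $L=1$ and $\epsilon\le1$, the second case is the ill-conditioned range $\kappa\ge1/\epsilon$. The third case includes $L=\infty$.

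In the unnormalized notation of FedNest, the result reads $K^\star=\Theta(\Lambda\,\ell_{f,1}\Delta/\epsilon)$ with $\vartheta=\kappa_f\ell_{f,2}^2\epsilon/\ell_{f,1}^4$.

### 3.1 Higher-Order Smoothness

**Corollary 3.2.** *Fix $p\ge2$. In (A1), let $\nabla^pf_i$ be $L$-Lipschitz in place of $\nabla^2f_i$. Set*

$$\vartheta=\kappa L^2\epsilon^{p-1},\qquad\Lambda=\min\{\vartheta^{1/(2p)},\vartheta^{1/(3p-1)},\sqrt\kappa\}.$$

*Under the conditions of Corollary 3.1, $K^\star=\Theta(\Lambda\Delta/\epsilon)$. All constants now depend on $p$.*

## 4 Related Work

**Minimax complexity.** Li et al. (2021) and Zhang et al. (2021) prove that $\Omega(\sqrt\kappa\Delta/\epsilon)$ gradient queries are needed by zero-respecting or linear-span methods. The chain of Zhang et al. already passes back and forth between the blocks. For linear-span gradient methods, our bound at $L=\infty$ is therefore implicit in their work. Their coupling is bilinear, so one Hessian query exposes it.

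With Lipschitz Hessians, Zhou et al. (2026) give a method with $\tilde O(\kappa^{3/4}\epsilon^{-3/4})$ second-order queries and a nearly matching lower bound; see also Zhang et al. (2026). We know of no earlier upper or lower bound with the first two rates of Corollary 3.1.

**Alternating methods.** Chen et al. (2021) and Tarzanagh et al. (2022) analyze particular alternating schemes. For strongly convex–strongly concave games, Lee et al. (2024) compare alternating and simultaneous updates. Zindari et al. (2025) study players who take local steps against a stale opponent.

**Techniques.** Randomly rotated chains go back to Woodworth and Srebro (2016) and Carmon et al. (2020a). Convex links combined with a separable nonconvex potential appear in Carmon et al. (2021). Our construction adds one-sided links that are amplified by the inner maximization and opened by the two blocks in turn.

FedBall uses a proximal outer loop, as in Lin et al. (2020b). Prox is a form of ball-oracle acceleration (Monteiro and Svaiter, 2013; Carmon et al., 2020b), with the momentum damping of Carmon et al. (2022). Carmon et al. (2024) linearize inside small balls to minimize a finite maximum of smooth functions.

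## 5 Conclusions

At high accuracy, the epoch count of FedNest for minimax problems can be reduced to $\Theta(\kappa^{1/4}\epsilon^{-3/4})$, and no alternating method can reduce it further.

This result concerns epochs only. FedBall spends many communication rounds inside each epoch, and we do not claim that it is optimal in rounds or samples. In the first two regimes it also uses the Hessian-vector products in (1). FedNest's general oracle provides these, although its minimax variant does not use them. The optimal epoch count with only a dimension-free number of gradient queries remains open in those regimes.

---

# Appendix

Appendix A proves Theorem 3.1. Appendix B proves Lemma 2.1 and Theorem 3.2. Appendix C proves Corollary 3.2.

## A Proof of the Lower Bound

### A.1 The Hard Instance

Fix a nondecreasing $C^\infty$ function $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'\le3/2$ and $|\psi''|\le6$. For example, let $\psi'$ be a mollified trapezoid of height $3/2$, slopes $\pm6$ and base $11/12$.

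For $b\ge2$, put $T_b(t)=\psi(t-1)\psi(b+1-t)$. This function equals $1$ on $[2,b]$ and vanishes outside $(1,b+1)$.

The free parameters are $\mu,\gamma\in(0,1]$, $r>0$ and $n\in\mathbb N$. From them define

$$N=\frac{\mu+\gamma}{\sqrt\mu},\quad\rho=1+\frac1N,\quad\beta=\frac{\mu+\gamma}{\mu},\quad\sigma=Nr,\quad A=12\rho\sigma,\quad\alpha=\frac{\gamma r}{3\sqrt\mu}.$$

These satisfy

$$\alpha/\sigma\le1/3,\qquad\mu\alpha/\sigma\le\gamma/3,\qquad\sqrt\mu/\sigma\le1/r,\qquad\gamma r\beta=3N\alpha.\tag{3}$$

Let $q_0$ and $q_1$ vanish on $(-\infty,1]$ and satisfy $q_0'=T_{12\rho}$ and $q_1''=T_{\beta+2}$.

Take orthonormal $u_1,\dots,u_n\in\mathbb R^d$. For a vector $v\in\mathbb R^d$, write $v_j=\langle u_j,v\rangle$. The variables are $x\in\mathbb R^d$ and $y=(y^0,y^1,y^2)\in\mathbb R^{3d}$, and we set $x_0:=A$. Define $f=f_0+\Psi$ with $\Psi=\sum_{j=1}^n\Psi_j$, where

$$f_0=-\tfrac12\|x-\sqrt\mu\,y^0\|^2-\tfrac{\mu+\gamma}2\big(\|y^1-\rho x\|^2+\|y^2-\rho x\|^2\big),$$

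$$\Psi_j=-\alpha\sigma\,q_0\big(\sqrt\mu\,y_j^0/\sigma\big)+c_j\gamma r^2q_1(t_j/r),$$

$$(t_j,c_j)=\begin{cases}\big(x_{j-1}-y_j^1,\ \ 1\big),&j\text{ odd},\\ \big(y^2_{j-1}/\rho-y^2_j,\ \ (1+\rho^{-2})^{-1}\big),&j\text{ even}.\end{cases}$$

Note that $c_j\in[1/2,1]$. An odd link reads the preceding coordinate from $x$, and an even link reads it from $y$. This is what will force a method to alternate.

**Lemma A.1 (Regularity).** *We have $\|\nabla^2f_0\|\le18$, $\|\nabla^2\Psi\|\le2$ and $\|\nabla^3\Psi\|\le5\gamma/r$. Moreover,*

$$\nabla^2_{yy}\Psi\preceq\mathrm{diag}(\tfrac\mu2I,\gamma I,\gamma I),$$

*so $f$ is $(\mu/2)$-strongly concave in $y$.*

*Proof.* First, $(\mu+\gamma)\rho^2\le2(\mu+\gamma)+2\mu/(\mu+\gamma)\le6$. Hence
$$\|\nabla^2f_0\|\le(1+\mu)+2(\mu+\gamma)(1+\rho^2)\le18.$$

Each of the $2n$ terms of $\Psi$ is a function of one affine form. The gradients of these forms are mutually orthogonal, so it suffices to bound each term separately.

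By (3), a $q_0$ term has second derivative at most $\frac32\mu\alpha/\sigma\le\mu/2$ in norm. Its third derivative is at most $6(\mu\alpha/\sigma)(\sqrt\mu/\sigma)\le2\gamma/r$.

For a $q_1$ term, $\|\nabla t_j\|^2\le2$ gives the bounds $2\gamma$ and $\frac32\,2^{3/2}\gamma/r\le5\gamma/r$. Its curvature in $y$ is at most $\gamma$, because $c_j\|\nabla_yt_j\|^2=1$. ∎

### A.2 The Outer Objective

Substitute $y^0=w/\sqrt\mu$, shift $y^1$ and $y^2$ by $\rho x$, and maximize along each of the orthogonal directions. This gives

$$\Phi(x)=\sum_{j=1}^n\big[c_jH(x_{j-1}-\rho x_j)-P(x_j)\big],\tag{4}$$

where

$$H(t)=\max_{v\in\mathbb R}\Big\{\gamma r^2q_1\Big(\frac{t+v}r\Big)-\frac{\mu+\gamma}2v^2\Big\},\qquad P(t)=\min_{w\in\mathbb R}\Big\{\alpha\sigma q_0\Big(\frac w\sigma\Big)+\frac{(w-t)^2}2\Big\}.$$

For even $j$, the shortest change of $y^2$ that moves $t_j$ by $v$ has squared norm $c_jv^2$. This accounts for the factor $c_j$ in (4).

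**Lemma A.2.**

1. *$H$ is convex, nonnegative, and zero on $(-\infty,r]$. Also $0\le H'\le9N\alpha$, and $H'(t)<3N\alpha$ implies $t<3r$.*
2. *$P(0)=0$, $0\le P\le\alpha A$, $0\le P'\le\alpha$ and $tP'(t)\le2\alpha A$. Also $P'=\alpha$ on $[3\sigma,A]$.*

*Proof.* 1. $H$ is a maximum of convex functions of $t$, and the choice $v=0$ shows $H\ge0$. Since $q_1(\xi)\le(\xi-1)_+^2/2$, it vanishes for $t\le r$.

Let $\xi=(t+v)/r$ at the maximizer. The optimality condition gives

$$H'(t)=\gamma r\,q_1'(\xi),\qquad t/r=\xi-q_1'(\xi)+q_1'(\xi)/\beta.$$

We have $0\le q_1'\le\beta+2\le3\beta$, so (3) gives $0\le H'\le9N\alpha$.

Suppose $H'(t)<3N\alpha$. Then $q_1'(\xi)<\beta\le q_1'(\beta+2)$, so $\xi<\beta+2$. In that range $q_1'(\xi)\ge\xi-2$, and therefore $t/r<3$.

2. The bounds on $P$ follow from $q_0(0)=0$ and $0\le q_0\le12\rho$. By (3), the minimization is strongly convex. Its minimizer satisfies
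$$P'(t)=\alpha T_{12\rho}(w/\sigma)=t-w.$$
Hence $0\le P'\le\alpha$ and $w\in[t-\sigma/3,t]$. It follows that $P'=\alpha$ on $[3\sigma,A]$ and $P'=0$ beyond $A+2\sigma\le2A$. ∎

Put

$$\Gamma:=(n+9N)\alpha A,\qquad\bar\epsilon:=\alpha^2(2N+1)/4.$$

**Lemma A.3 (Gap and gradient).** *Both $\Phi(0)-\inf\Phi$ and $\Phi(0)-f(0,0)$ are at most $\Gamma$. For all $x$, $\langle\nabla\Phi(x),x\rangle\ge-2\Gamma$. If $x_n<3\sigma$, then $\|\nabla\Phi(x)\|^2\ge\bar\epsilon$.*

*Proof.* We have $\Phi(0)=H(A)\le9N\alpha A$, $\Phi\ge-n\alpha A$ and $f(0,0)\ge0$. This proves the first claim.

The sum of the $H$ terms in (4) is convex, nonnegative, and equal to $H(A)$ at $0$. Its gradient therefore has inner product at least $-H(A)$ with $x$. The $P$ terms contribute at least $-2n\alpha A$. This proves the second claim.

For the third, suppose that $x_n<3\sigma$ and $\|\nabla\Phi(x)\|^2<\bar\epsilon$. Let $F_j=c_jH'(x_{j-1}-\rho x_j)\ge0$ and $F_{n+1}=0$. Then

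$$\langle u_i,\nabla\Phi(x)\rangle=F_{i+1}-\rho F_i-P'(x_i).$$

Multiply by $-\rho^{-(i-j+1)}$ and sum over $i\ge j$. The $F$ terms telescope. Since $\sum_{l\ge1}\rho^{-2l}=N^2/(2N+1)$, the Cauchy–Schwarz inequality gives

$$F_j+\sum_{i=j}^n\rho^{-(i-j+1)}P'(x_i)<\frac{N\alpha}2\qquad(1\le j\le n).\tag{5}$$

All terms on the left are nonnegative, so $H'(x_{j-1}-\rho x_j)<N\alpha$. Lemma A.2 now gives $x_{j-1}-\rho x_j<3r=3\sigma(\rho-1)$. Equivalently,

$$x_j+3\sigma>(x_{j-1}+3\sigma)/\rho\qquad(1\le j\le n).\tag{6}$$

Let $j\ge0$ be the last index with $x_j\ge A$. Let $k$ be the least integer with $\rho^k>2$, so that $\rho^k\le2\rho$. For $0\le i\le\min\{k,n-j\}$, inequality (6) yields

$$x_{j+i}\ge A/(2\rho)-3\sigma=3\sigma.$$

Since $x_n<3\sigma$, we must have $j+k<n$. Thus $x_{j+1},\dots,x_{j+k}$ all lie in $[3\sigma,A)$, where $P'=\alpha$. The left side of (5) at index $j+1$ is then at least

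$$\alpha\sum_{i=1}^k\rho^{-i}=N\alpha(1-\rho^{-k})>N\alpha/2,$$

which is a contradiction. ∎

### A.3 Queries of Large Norm

A query of very large norm could activate many links at once. To prevent this, write $z=(x,y)$ and set

$$\tilde f=f_0+\chi_R\Psi+\tfrac\nu2\|x\|^2,\qquad\chi_R(z)=\psi(2-\|z\|/R),\qquad\nu=\min\{1,\bar\epsilon/(8\Gamma)\}.$$

Let $\tilde\Phi=\max_y\tilde f$.

**Lemma A.4.** *There is $R$, independent of $d$ and of the $u_j$, for which the following hold.*

1. *$\|\nabla^2\tilde f\|\le25$ and $\|\nabla^3\tilde f\|\le6\gamma/r$, and $\tilde f$ is $(\mu/4)$-strongly concave in $y$.*
2. *Both $\tilde\Phi(0)-\inf\tilde\Phi$ and $\tilde\Phi(0)-\tilde f(0,0)$ are at most $\Gamma$.*
3. *If $x_n<3\sigma$ or $\|x\|\ge R$, then $\|\nabla\tilde\Phi(x)\|^2\ge\bar\epsilon/2$.*

*Proof.* In this proof, constants may depend on $\mu,\gamma,r,n$. They do not depend on $d$, on the $u_j$, or on $R\ge1$.

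The function $\Psi$ is Lipschitz, so $|\Psi|=O(R)$ on the support of $\chi_R$. Also $\|\nabla^k\chi_R\|=O(R^{-k})$. By the product rule, $\chi_R\Psi$ is $O(1)$-Lipschitz and

$$\nabla^k(\chi_R\Psi)=\chi_R\nabla^k\Psi+O(1/R)\qquad\text{for each fixed }k\ge2.\tag{7}$$

Since $0\le\chi_R\le1$, part 1 follows from Lemma A.1 when $R$ is large.

The function $f_0$ is unchanged when $(x,y)$ is translated by $(v,v/\sqrt\mu,\rho v,\rho v)$. Therefore $\max_y(f_0+\chi_R\Psi)$ is $G_1$-Lipschitz in $x$ for some constant $G_1$. Put $R_1=2(G_1+\sqrt{\bar\epsilon})/\nu$. For $\|x\|\ge R_1$, we obtain

$$\tilde\Phi(x)\ge\tilde\Phi(0),\qquad\|\nabla\tilde\Phi(x)\|\ge\nu\|x\|-G_1\ge\sqrt{\bar\epsilon}.$$

For $\|x\|\le R_1$, the maximizer of $f(x,\cdot)$ has norm at most $(2/\mu)\|\nabla_yf(x,0)\|=O(1)$. Choose $R$ larger than the norms of all these pairs $(x,y^*(x))$. Then $y^*(x)$ is also a critical point of the strongly concave function $\tilde f(x,\cdot)$. Hence $\tilde\Phi=\Phi+\frac\nu2\|x\|^2$ on this ball, and Lemma A.3 gives

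$$\|\nabla\tilde\Phi\|^2\ge\|\nabla\Phi\|^2+2\nu\langle\nabla\Phi,x\rangle\ge\|\nabla\Phi\|^2-\bar\epsilon/2.$$

Parts 2 and 3 follow by combining the two regions with Lemma A.3. ∎

### A.4 One Link per Phase

**Lemma A.5.** *Let $n=2K+2$, $\zeta=\min\{r/2,\sigma\}$ and*
$$d\ge n+32R^2\zeta^{-2}\log(100n^2Q).$$
*Draw $(u_1,\dots,u_n)$ uniformly among orthonormal frames. With probability at least $9/10$, the output of a $(K,Q)$-alternating method on $\tilde f$ satisfies $\hat x_n<3\sigma$ or $\|\hat x\|\ge R$.*

*Proof.* Fix the method's random seed. Number the phases $k=1,\dots,2K$, so that odd phases freeze $x$ and even phases freeze $y$. Let $\tilde f^{[j]}$ be $\tilde f$ with $\Psi$ replaced by $\Psi_1+\dots+\Psi_j$. It depends only on $u_1,\dots,u_j$.

Consider an *ideal run* in which phase $k$ is answered from $\tilde f^{[k+1]}$. If the method would violate Definition 2.1 in this run, stop it with output $0$. In the ideal run:

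- every query of phase $k$ is a function of $u_1,\dots,u_{k+1}$;
- the frozen block of phase $k$ is a function of $u_1,\dots,u_k$, because it is chosen before the first answer of that phase;
- the output is a function of $u_1,\dots,u_{n-1}$.

Suppose $v\in\mathbb R^d$ is a function of $u_1,\dots,u_j$, and let $i>j$. Given $u_1,\dots,u_j$, the vector $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. The standard bound on spherical caps gives

$$\Pr\big[|v_i|>\zeta\|v\|/(4R)\big]\le2\exp\big(-(d-n)\zeta^2/(32R^2)\big).$$

Apply this to the four components of each query in each phase, and to the output, with $j$ as in the list above. There are at most $n(8KQ+1)\le5n^2Q$ pairs $(v,i)$. So with probability at least $9/10$, none of these events occurs. Assume this from now on.

We claim that $\tilde f=\tilde f^{[k+1]}$ near every query $z$ of phase $k$. If $\|z\|>2R$, the cutoff vanishes near $z$ and the claim holds.

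Otherwise, all coordinates of index at least $k+2$ have absolute value below $\zeta$. So do the coordinates of index $k+1$ of the frozen block. For $j\ge k+3$, the term $\Psi_j$ reads only indices at least $k+2$. The term $\Psi_{k+2}$ also reads one coordinate of index $k+1$. That coordinate is $x_{k+1}$ when $k$ is odd and $y^2_{k+1}$ when $k$ is even, so in both cases it belongs to the frozen block.

Thus for every $j\ge k+2$ we have $t_j<r$ and, by (3), $\sqrt\mu\,y_j^0<\sigma$. These $\Psi_j$ vanish near $z$, which proves the claim.

By induction on the queries, the real run coincides with the ideal run. Finally, $\|\hat x\|<R$ implies $\hat x_n<\zeta<3\sigma$. ∎

### A.5 Proof of Theorem 3.1

Set

$$\mu=100/\kappa,\qquad s=\Lambda/10,\qquad\gamma=s\sqrt\mu,\qquad n=2K+2.$$

Then $\mu,\gamma\le1$, $N=\sqrt\mu+s\le1+s$ and $\alpha=sr/3$. Choose $r$ so that $\bar\epsilon=2500\epsilon$. This choice gives

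$$r^{-2}=\frac{s^2(2N+1)}{90000\,\epsilon}\le\frac{s^2(3+2s)}{90000\,\epsilon}.\tag{8}$$

Give every client the function $\tilde f/25$. By Lemma A.4, it has a $1$-Lipschitz gradient and is $(1/\kappa)$-strongly concave in $y$. Its Hessian is $(\gamma/r)$-Lipschitz. Since $s^4\le\vartheta$ and $s^5\le\vartheta$, inequality (8) gives

$$(\gamma/r)^2\le\frac{s^4(3+2s)}{900\,\kappa\epsilon}\le\frac{\vartheta}{\kappa\epsilon}=L^2.$$

So (A1) and (A2) hold.

Next, $\alpha A=36(N+1)\alpha^2/s\le144\bar\epsilon/s$. Both gaps in (A3) are therefore at most

$$\frac\Gamma{25}\le\frac{14400\,(n+9+9s)\,\epsilon}s=144000\,(2K+11)\frac\epsilon\Lambda+129600\,\epsilon.$$

This is at most $\Delta$ if $c=10^{-6}$ and $C=3\cdot10^6$.

By Lemmas A.4 and A.5, the squared gradient at the output is at least $\bar\epsilon/(2\cdot25^2)=2\epsilon$ with probability at least $9/10$. This probability is over the frame and the seed, so the same bound holds for some fixed frame. The dimension required by Lemma A.5 is at most $D\log(2Q)$ for a suitable $D(\kappa,L,\Delta,\epsilon)$. ∎

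## B Proof of the Upper Bound

### B.1 Proof of Lemma 2.1

Let $\mathcal L(x,y)=f(x,y)+\|x-z\|^2$ and $V=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$.

By (A3), $\|y^*(0)\|\le\sqrt{2\kappa\Delta}$. Hence the ball $Y$ of radius $\sqrt{2\kappa\Delta}+\kappa(\|c\|+\varrho)$ about $0$ contains $y^*(x)$ for every $x\in B(c,\varrho)$. Put $W=B(c,\varrho)\times Y$.

By Section 2.2, one round of queries at $(a,y)$ gives an estimate $\hat V$ of $V(x,y)$ with error at most $e(r)\le\sqrt{\eta/\kappa}$. To leave room for noise, we use only

$$\|\hat V-V\|\le\tfrac65\sqrt{\eta/\kappa}.\tag{9}$$

Run projected online gradient descent on $W$ with these estimates, and call the iterates $w_t=(x_t,y_t)$. Let $D_W$ be the diameter of $W$, and let $G_W$ bound the norms of the estimates. With step size $D_W/(G_W\sqrt T)$, the standard regret bound (Zinkevich, 2003) is

$$\frac1T\sum_{t=1}^T\langle\hat V_t,w_t-w\rangle\le\frac{D_WG_W}{\sqrt T}\qquad\text{for all }w\in W.\tag{10}$$

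A valid $G_W$ is known in advance from (A1), (9) and the bound
$$\|\nabla f(0,y^*(0))\|^2=\|\nabla\Phi(0)\|^2\le2(1+\kappa)\Delta.$$
Choose $T$ so that the right side of (10) is at most $\eta/4$. Return the average $\bar x$ of the $x_t$ and the average $g$ of the $x$-components of the $\hat V_t$.

Fix $u\in\mathbb R^{d_1}$ and let $y=y^*(\bar x)$. Strong convexity in $x$, strong concavity in $y$, and (9) give

$$\begin{aligned}\mathcal L(x_t,y)-\mathcal L(u,y_t)&\le\langle V(w_t),w_t-(u,y)\rangle-\tfrac1{2\kappa}\|w_t-(u,y)\|^2\\&\le\langle\hat V_t,w_t-(u,y)\rangle+\tfrac34\eta.\end{aligned}$$

Average over $t$. By convexity in $x$, the left side averages to at least $h_z(\bar x)-h_z(u)$. By (10), the right side averages to at most $\langle g,x-u\rangle+\eta$ for every $x\in B(c,\varrho)$. Minimizing over this $x$ gives (2). ∎

### B.2 Progress of a Proximal Step

**Lemma B.1.** *$\mathrm{Prox}(z,x_0,G)$ uses $\lceil16/\tau\rceil$ epochs and returns $x^+$ with*

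$$h_z(x^+)\le\max\{\min h_z,\ h_z(x_0)-4G\}+G.\tag{11}$$

*When $\vartheta<1$, each update in step 2 of Algorithm 1 also satisfies (11), with $z=x_0=z_j$.*

*Proof.* Write $h=h_z$. On the segment from $x_0$ to the minimizer of $h$, choose $u$ with $h(u)=\max\{\min h,h(x_0)-4G\}$. The derivative of $h$ at $u$ in the direction of $x_0$ is nonnegative. Strong convexity therefore gives

$$\tfrac12\|u-x_0\|^2\le h(x_0)-h(u)\le4G.\tag{12}$$

*The update for $\vartheta<1$.* Each update moves by at most $\varrho=\sqrt{8G}$. So the $M$ balls that share a frozen point $a$ lie in $B(a,M\varrho)$. Moreover,

$$\kappa e(M\varrho)^2\le16\kappa L^2M^4G^2=\vartheta M^4G/8\le G,$$

so Lemma 2.1 applies. By (12), $u\in B(x_0,\varrho)$. Hence (2) gives $h(u)\ge h(\bar x)-G$, which is (11).

*The routine Prox.* By the choice of $\tau$, either $\tau^{-5}\ge\kappa L^2G$ or $\tau^{-2}\ge2\kappa$. In both cases $\kappa e(r)^2\le\tau G/2$, so Lemma 2.1 applies.

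Use (2) at the point $(1-\tau)x_k+\tau u=a_k+\tau(u-v_k)$. By convexity,

$$(1-\tau)h(x_k)+\tau h(u)\ge h(\bar x_k)+\tau\langle g_k,u-v_k\rangle+r\|g_k\|-\tau G/2.\tag{13}$$

Define the Lyapunov function $E_k=h(x_k)-h(u)+\frac12\|v_k-u\|^2$. Using convexity, then (13) and $\lambda_k\tau^2\|g_k\|\le r$, we get

$$\begin{aligned}E_{k+1}-E_k&\le\lambda_k\big(h(\bar x_k)-h(x_k)\big)+\lambda_k\tau\langle g_k,u-v_k\rangle+\tfrac12\lambda_k^2\tau^2\|g_k\|^2\\&\le-\lambda_k\tau\big(h(x_k)-h(u)-G\big)-\tfrac12\lambda_k\big(\tau G+r\|g_k\|\big).\end{aligned}$$

We always have $\lambda_k(\tau G+r\|g_k\|)\ge\tau G$. This is clear if $\lambda_k=1$, and otherwise $\lambda_kr\|g_k\|=r^2/\tau^2=\tau G$.

Now sum over $k$. Since $E_0\le8G$ by (12), and $n\tau\ge16$,

$$h(x_n)-h(u)+\tau\sum_{k<n}\lambda_k\big(h(x_k)-h(u)-G\big)\le0.$$

Jensen's inequality gives $h(x^+)\le h(u)+G$. ∎

### B.3 Proof of Theorem 3.2

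**Descent.** Call $j$ *good* if $h_{z_j}(z_j)-\min h_{z_j}\le4G$. We have $\Phi\le h_{z_j}$, with equality at $z_j$. By (11), $\Phi(z_{j+1})\le\Phi(z_j)+G$ for every $j$, and $\Phi(z_{j+1})\le\Phi(z_j)-3G$ when $j$ is not good. By (A3), the fraction of indices that are not good is at most

$$\frac{\Delta+JG}{4JG}\le\frac{13}{48}.$$

**Final accuracy.** Suppose the index drawn in step 3 is good. By (11) and induction, call $i$ of step 4 leaves $h_z(\hat x)-\min h_z\le4^{-i}G$. The final gap is at most $G/\kappa$.

Smoothness of $h_z$ gives $\|\nabla h_z(\hat x)\|^2\le2(3+\kappa)G/\kappa\le8G$. Strong convexity gives $\|\hat x-z\|\le\sqrt{2G}+\sqrt{8G}$. Therefore

$$\|\nabla\Phi(\hat x)\|\le\|\nabla h_z(\hat x)\|+2\|\hat x-z\|\le8\sqrt{2G}=\sqrt\epsilon.$$

**Epochs.** Every call to Prox has $1/\tau=O(1+\Lambda)$.

- If $\vartheta\ge1$, then $\Lambda\ge1$, and step 2 takes $O(J\Lambda)$ epochs.
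- If $\vartheta<1$, then $\Lambda=\vartheta^{1/4}$, and step 2 takes $\lceil J/M\rceil=O(1+J\Lambda)$ epochs.

Step 4 takes $O((1+\Lambda)\log\kappa)$ epochs. Since $J=O(\Delta/\epsilon)$, the stated bound follows.

**Rounds and noise.** The number of calls to Ball is polynomial in $\kappa$ and $\Delta/\epsilon$. Whatever the oracle answers, each call increases the largest norm of an iterate by at most $\sqrt{8G}$. Every requested accuracy $\eta$ is at least $\epsilon/\mathrm{poly}(\kappa)$. So the total number of evaluations of $\hat V$ has a deterministic polynomial bound that does not depend on the dimension.

With noisy oracles, average repeated samples at each query point. This does not change the phases. By Chebyshev's inequality and a union bound, sufficiently large batches ensure (9) for all evaluations with probability at least $19/20$. The total failure probability is at most $13/48+1/20<1/3$. ∎

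Corollary 3.1 follows, because its condition on $\Delta$ makes $(1+\Lambda)\log\kappa=O(\Lambda\Delta/\epsilon)$.

## C Proof of Corollary 3.2

Only the estimates that involve $L$ change.

**Lower bound.** The argument of Lemma A.1, together with (3), gives $\|\nabla^{p+1}\Psi\|\le C_p\gamma r^{1-p}$. By (7), the same bound holds for $\tilde f$ with a larger $C_p$ once $R$ is large.

In Appendix A.5, take $s=c_p\Lambda$ with $c_p\le1/10$. From (8) and $\gamma^2=100s^2/\kappa$,

$$(\gamma r^{1-p})^2\le\frac{100\,s^{2p}(1+s)^{p-1}}{\kappa\epsilon^{p-1}}\le100\cdot2^{p-1}c_p^{2p}L^2.$$

The last step uses $\Lambda^{2p}\le\vartheta$ and $\Lambda^{3p-1}\le\vartheta$. For small $c_p$, the $p$-th derivative of the instance is therefore $L$-Lipschitz. The gap estimate changes only by a factor depending on $p$.

**Upper bound.** Replace (1) by the Taylor polynomial of $\nabla f(\cdot,y)$ at $a$ of degree $p-1$. Then $e(r)=\min\{Lr^p/p!,\,r\}$. Set

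$$M=\lfloor\vartheta^{-1/(2p)}\rfloor,\qquad1/\tau=\max\big\{1,\min\{(\kappa L^2G^{p-1})^{1/(3p-1)},\sqrt{2\kappa}\}\big\}.$$

Substitution gives $\kappa e(M\sqrt{8G})^2\le G$ and $\kappa e(\sqrt{\tau^3G})^2\le\tau G/2$. These are the two conditions used in Lemma B.1, so the rest of Appendix B applies unchanged. ∎
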